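\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\diam}{diam}

\title[Sharp convexity of the parallel distance]{Sharp convexity of the
parallel distance, on both sides of the critical level and in any Morse index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The parallel distance measures slices of a superlevel set near a saddle point.
Brereton and Pang showed that near a nondegenerate saddle point of Morse index
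one, its square is convex and has a nearly constant Hessian for levels up to
the critical level. They left higher levels open. We show that their theorem
extends to higher levels if the third derivative is Lipschitz, and that it
fails under every weaker modulus of continuity. For $\C^2$ functions, we show
that the $p$th power of the parallel distance is convex up to the critical
level for every $p>1$, and on both sides of it for every $p>2$. Both ranges are
optimal. We also find the best constants in the Hessian estimate, and the exact
amount by which the Hessian of the function may vary before convexity can fail.
The convexity results hold in Hilbert space and for any Morse index.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two definitions fix the subject of this paper. Let $(X,\|\cdot\|)$ be a real
Hilbert space, and let $f$ be $\C^2$ near a critical point $\bar x$. We regard
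$H:=D^2f(\bar x)$ as a bilinear form.

\begin{defn}(Admissible subspace)
For a closed subspace $V\subset X$, let
$Y:=\{y\in X:H(y,v)=0\text{ for all }v\in V\}$. We call $V$ \emph{admissible}
if $X=Y\oplus V$, both summands are nonzero, $H$ is coercive on $Y$, and $-H$
is coercive on $V$.
\end{defn}

At a nondegenerate saddle point of Morse index $k$ in $\R^n$, every
$k$-dimensional subspace on which $H$ is negative definite is admissible. In
general, if the Hessian is invertible and indefinite, its negative spectral
subspace is admissible. This subspace may have infinite dimension.

\begin{defn}(Parallel distance)
Let $V$ be admissible, and let $U'$ be a neighborhood of $\bar x$. The
\emph{slice} through $x$ at level $l$ and the \emph{parallel distance} are
\[
S_l(x):=U'\cap(x+V)\cap\{f\ge l\},\qquad g_l(x):=\diam S_l(x),
\]
where the diameter is taken in $\|\cdot\|$ and $\diam\emptyset=0$.
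\end{defn}

\subsection*{Earlier work}
Saddle points arise as solutions of variational problems \cite{AR73} and as
transition states in chemistry. Level set methods \cite{MF01,LP11} locate them
by bringing two components of $\{f\le l\}$ together while $l$ approaches the
critical level. Pang \cite{Pang10} treated higher Morse index by minimizing the
diameter of slices of $\{f\ge l\}$ over affine subspaces.

The parallel distance was introduced by Brereton and Pang \cite{BP12} for
$X=\R^n$ and $V=\R v$ with $\|v\|=1$. They observed that if $f$ is quadratic,
then wherever $g_l>0$ the Hessian of $g_l^2$ is the form
\begin{equation}\label{eq:M}
M_v(\xi,\xi):=\frac{8}{H(v,v)^2}\big[H(v,\xi)^2-H(v,v)H(\xi,\xi)\big].
\end{equation}
Their main result \cite[Theorem 4.9]{BP12} concerns a $\C^2$ function, a
nondegenerate saddle point of Morse index one, and a vector $v$ close to the
eigenvector of the negative eigenvalue. It says that for each $\epsilon>0$,
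there are $\gamma>0$ and a neighborhood of $\bar x$ on which, for
$f(\bar x)-\gamma<l\le f(\bar x)$, the function $g_l^2$ is convex and
$\|D^2(g_l^2)-M_v\|\le\epsilon$ wherever $g_l>0$. The case $l>f(\bar x)$ is
left open in \cite[Remark 4.10]{BP12}. It matters because an algorithm does not
know the critical level and may overshoot it. We know of no later strengthening
of this theorem.

\subsection*{Contributions}
We improve the theorem in four ways.
\begin{itemize}
\item[(R1)] \emph{Levels above the critical level.} Both conclusions hold for
all $l$ near $f(\bar x)$ if $f\in\C^{3,1}$, and the error in the Hessian has the
optimal order $\|x-\bar x\|+|l-f(\bar x)|$ (Theorem \ref{thm:C31}). Under any
weaker modulus of continuity for $D^3f$, there is a single function for which
both conclusions fail, for every admissible $v$ and every level slightly above
$f(\bar x)$ (Theorem \ref{thm:rough}).
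\item[(R2)] \emph{Optimal exponents.} If $f$ is only $\C^2$, then near the
saddle point $g_l^p$ is convex for $l\le f(\bar x)$ whenever $p>1$, and is
jointly convex in $(x,l)$, on both sides of $f(\bar x)$, whenever $p>2$.
Neither endpoint can be included (Corollary \ref{cor:local}).
\item[(R3)] \emph{Best constants.} Suppose $D^2f$ stays within a relative
distance $\delta$ of $H$, and let $\kappa=(1+\delta)/(1-\delta)$. On an
explicit region, and for $l\le f(\bar x)$,
\[
(1+\kappa-\kappa^2)M_v\preceq D^2(g_l^2)\preceq\kappa M_v .
\]
Both constants are sharp, and convexity of $g_l^2$ is guaranteed exactly when
$\kappa\le(1+\sqrt5)/2$. We find the exact thresholds for a range of other
powers too (Theorem \ref{thm:C2} and Example \ref{ex:sharp}).
\item[(R4)] \emph{Any Morse index.} The convexity statements hold for every
admissible $V$ in a Hilbert space, with thresholds that depend neither on the
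dimension nor on the index. In index one, any $v$ with $H(v,v)<0$ is allowed.
\end{itemize}

For $f\in\C^\infty(\R^n)$ and index one, the positive half of (R1) can also be
obtained from the Malgrange preparation theorem \cite[Chapter IV]{GG73}, which
exhibits $g_l^2$ as the positive part of a smooth discriminant. The need for
four derivatives of $f$ to control two derivatives of $g_l^2$ resembles the
loss in Whitney's theorem on even functions \cite{Whi43}. Our proofs use
neither result.

\subsection{Outline of paper}
Section \ref{sec:basic} computes derivatives of the parallel distance and
reduces a general Morse index to index one. Section \ref{sec:C2} proves the
sharp bounds for $\C^2$ functions. Section \ref{sec:above} determines the
smoothness needed for convexity of the square above the critical level.

\section{Basic properties of slices}\label{sec:basic}

This section collects the formulas on which the later estimates rest. The
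following conventions hold for the rest of the paper.

\begin{assumption}(Normalization)
We have $\bar x=0$ and $f(0)=0$, and $V$ is admissible. We write $x=x_Y+x_V$
with $x_Y\in Y$ and $x_V\in V$, and use the inner product
\[
\langle x,x'\rangle:=H(x_Y,x'_Y)-H(x_V,x'_V).
\]
Its norm $|\cdot|$ is equivalent to $\|\cdot\|$. Gradients, orthogonality and
the open balls $B_R$ centered at $0$ refer to this inner product. Thus
$\nabla^2f(0)=J$, where $Jx:=x_Y-x_V$.
\end{assumption}

\begin{defn}(Pinching condition)
Let $0<\delta<1$ and $0<R\le\infty$. Condition $Q(\delta,R)$ holds if $f$ is
$\C^2$ on $B_R$ and
\[
J-\delta I\preceq\nabla^2f(z)\preceq J+\delta I\quad\text{for all }z\in B_R .
\]
In this case we take $U'=B_R$, and set $\kappa:=(1+\delta)/(1-\delta)$,
$R':=R\sqrt{1-\delta^2}$, and
\[
\Omega(r):=\big\{(x,l)\in X\times\R:\ 2(|x_Y|^2+|l|)<(1-\delta)r^2\big\}.
\]
\end{defn}

The sets $\Omega(r)$ are open and convex. By continuity of the Hessian, for
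every $\delta$ there is an $R$ for which $Q(\delta,R)$ holds. Under
$Q(\delta,R)$, the map $z\mapsto\nabla f(z)-Jz$ is $\delta$-Lipschitz and
vanishes at $0$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
(1-\delta)|z_Y|^2-(1+\delta)|z_V|^2\le 2f(z)\le(1+\delta)|z_Y|^2-(1-\delta)|z_V|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:contain}
(1-\delta)|z|^2\le2(|x_Y|^2-l)\quad\text{for all }z\in S_l(x).
\end{equation}
So if $(x,l)\in\Omega(r)$, the slice lies in a closed ball of radius less than
$r$. It also follows that shrinking $U'$ does not change $g_l(x)$ for $(x,l)$
near $(0,0)$. We may therefore decrease $R$ freely in local statements.

\subsection{Morse index one}\label{sub:one}
Suppose $Q(\delta,R)$ holds and $V=\R u$ with $|u|=1$. Then $f$ is strongly
concave in the direction $u$. For $(x,l)\in\Omega(R)$ and $y=x_Y$, the slice is
empty or is a compact segment with endpoints $z_\pm=y+t_\pm u$, where
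$t_-\le t_+$. Let $w=w(x,l):=t_+-t_-$, with $w=0$ for an empty slice.

Suppose $w>0$, so that $f(z_\pm)=l$. Fix $h\in Y$ and $k\in\R$. Primes on $w$
and $t_\pm$ denote derivatives along $s\mapsto(y+sh,l+sk)$ at $s=0$. For
$\tau\in[0,1]$, let $z(\tau):=z_-+\tau wu$, and define
\begin{gather*}
H_\pm:=D^2f(z_\pm),\qquad \bar H:=\int_0^1D^2f(z(\tau))\,d\tau,\qquad
c(\tau):=-D^2f(z(\tau))(u,u),\\
a_+:=\int_0^1\tau c(\tau)\,d\tau,\qquad a_-:=\int_0^1(1-\tau)c(\tau)\,d\tau,\\
m:=a_++a_-=-\bar H(u,u),\qquad e:=a_--a_+,\qquad\beta:=\bar H(h,u).
\end{gather*}
The numbers $c(\tau)$, $2a_\pm$ and $m$ all lie in $[1-\delta,1+\delta]$.

The next lemma recasts the formulas of \cite[Lemma 2.3]{BP12}. The additional
relation \eqref{eq:sigma} couples the two endpoints, and it is what lets us
control very short slices.

\begin{lem}\label{lem:deriv}(Derivatives of the length)
The function $w$ is continuous on $\Omega(R)$. Where $w>0$, the functions
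$t_\pm$ are $\C^2$. With $\sigma_\pm:=\pm t_\pm'$ and
$\xi_\pm:=h\pm\sigma_\pm u$, we have $w'=\sigma_++\sigma_-$ and
\begin{gather}
Df(z_\pm)u=\mp a_\pm w,\qquad a_\pm w\sigma_\pm=Df(z_\pm)h-k,\label{eq:first}\\
m\sigma_\pm=a_\mp w'\pm\beta,\label{eq:sigma}\\
ww''=\frac{H_+(\xi_+,\xi_+)}{a_+}+\frac{H_-(\xi_-,\xi_-)}{a_-}.\label{eq:second}
\end{gather}
\end{lem}

\begin{proof}
The function $\tau\mapsto f(z(\tau))$ has equal values at $0$ and $1$, and has
second derivative $-w^2c$. Integration by parts gives the first formula in
\eqref{eq:first}. Hence $Df(z_\pm)u\ne0$. By the implicit function theorem,
$\{w>0\}$ is open and $t_\pm$ are $\C^2$ there.

Suppose $(x_j,l_j)\to(x,l)$ in $\Omega(R)$ and $w(x_j,l_j)\ge\epsilon>0$. By
\eqref{eq:contain}, a subsequence of the pairs of endpoints converges to a pair
in $S_l(x)$, so $w(x,l)\ge\epsilon$. Thus $w$ is also continuous at its zeros.

Differentiating $f(y+sh+t_\pm u)=l+sk$ once gives the second formula in
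\eqref{eq:first}. Since $Df(z_+)h-Df(z_-)h=w\beta$, we get
$a_+\sigma_+-a_-\sigma_-=\beta$. Together with $\sigma_++\sigma_-=w'$, this is
\eqref{eq:sigma}. Differentiating twice gives
$\pm a_\pm wt_\pm''=H_\pm(\xi_\pm,\xi_\pm)$, and \eqref{eq:second} follows.
\end{proof}

To cross the zeros of $w$, we use the idea of \cite[Proposition 4.1]{BP12}.

\begin{prop}\label{prop:test}(Convexity test)
Let $p\ge1$. If $ww''+(p-1)(w')^2\ge0$ along a segment in $\Omega(R)$ wherever
$w>0$, then $w^p$ is convex on that segment.
\end{prop}

\begin{proof}
The hypothesis says that $w^p$ is locally convex where it is positive. Suppose
$w^p$ exceeds one of its chords somewhere, and take the first point at which
the excess is largest. This point is interior, and $w>0$ there because the
chord is nonnegative. The excess is convex near this maximizer, and hence
constant near it. This contradicts the choice of the first such point.
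\end{proof}

\subsection{Reduction to Morse index one}
A diameter is a supremum of widths. We show that each width is the length of a
slice of a function of index one. The construction is the saddle point
reduction of Amann \cite{Ama79} and Castro and Lazer \cite{CL79}. What we need
is that it preserves $\delta$.

\begin{prop}\label{prop:reduce}(Widths of slices)
Suppose $Q(\delta,R)$ holds. For each $u\in V$ with $|u|=1$, there is a
function $f_u$ on the ball $B_{R'}$ of $Z:=Y\oplus\R u$ with the following
properties.
\begin{enumerate}
\item $f_u(0)=0$, $\nabla f_u(0)=0$, $D^2f_u(0)=H|_Z$, and $f_u$ satisfies
$Q(\delta,R')$.
\item If $D^3f$ is bounded and Lipschitz on $B_R$, then $D^3f_u$ is bounded and
Lipschitz, with constants independent of $u$.
\item Let $w_u$ be the function $w$ associated with $f_u$. There is a set
$\Lambda\subset V\setminus\{0\}$ such that
\begin{equation}\label{eq:sup}
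g_l(x)=\sup_{\lambda\in\Lambda}|\lambda|\,w_{\lambda/|\lambda|}(x_Y,l)
\quad\text{for all }(x,l)\in\Omega(R').
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $W:=Z^\perp\subset V$, and let $P_Z$ and $P_W$ be the orthogonal
projections. Given $\zeta\in Z$ with $|\zeta|<R'$, put
$r:=|\zeta|/\sqrt{1-\delta^2}<R$. If $\phi\in W$ and $|\phi|\le\delta r$, then
$|\zeta+\phi|\le r$. Therefore
\[
\phi\mapsto P_W\big[\nabla f(\zeta+\phi)-J(\zeta+\phi)\big]
=\phi+P_W\nabla f(\zeta+\phi)
\]
is a contraction of $\{\phi\in W:|\phi|\le\delta r\}$ into itself. Its fixed
point $\phi(\zeta)$ satisfies $P_W\nabla f(\zeta+\phi(\zeta))=0$. By strong
concavity, $\zeta+\phi(\zeta)$ is the unique critical point, and the maximizer,
of $f$ restricted to $(\zeta+W)\cap B_R$. Define
$f_u(\zeta):=f(\zeta+\phi(\zeta))$.

Write $G:=\nabla^2f(\zeta+\phi(\zeta))$ in blocks. The inverse of $G_{WW}$ has
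norm at most $1/(1-\delta)$. By the implicit function theorem, $\phi$ is
$\C^1$. We have $\nabla f_u(\zeta)=P_Z\nabla f(\zeta+\phi(\zeta))$, so $f_u$ is
$\C^2$, and
\begin{equation}\label{eq:schur}
D\phi=-G_{WW}^{-1}G_{WZ},\qquad\nabla^2f_u=G_{ZZ}-G_{ZW}G_{WW}^{-1}G_{WZ}.
\end{equation}
Thus $D^2f_u(\zeta)(\xi,\xi)=\max_{b\in W}\langle G(\xi+b),\xi+b\rangle$. The
choice $b=0$ shows that this is at least $H(\xi,\xi)-\delta|\xi|^2$. Every
competitor is at most $H(\xi,\xi)+\delta|\xi|^2-(1-\delta)|b|^2$. This gives
$Q(\delta,R')$. The values at $0$ follow from $\phi(0)=0$.

(2) By \eqref{eq:schur}, $\phi$ is Lipschitz. Hence $G$ is Lipschitz in
$\zeta$, and so is $D\phi$. By the chain rule, $G$ has a bounded Lipschitz
derivative, and by \eqref{eq:schur} so does $\nabla^2f_u$. All the bounds
depend only on $\delta$ and on the bounds for $D^3f$.

(3) For $(x,l)\in\Omega(R')$ we have $S_l(x)\subset B_{R'}$ by
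\eqref{eq:contain}. The maximizing property of $\phi$ then shows that the slice
of $f_u$ through $x_Y$ is $P_ZS_l(x)$. If the slices are nonempty, it follows
that
\[
w_u(x_Y,l)=\sup\{\langle z-z',u\rangle:z,z'\in S_l(x)\}.
\]
Let $\Lambda$ consist of those $\lambda\in V$ for which
$\langle\cdot,\lambda\rangle$ has norm one on $(V,\|\cdot\|)$. Then
$\|v\|=\sup_{\lambda\in\Lambda}\langle v,\lambda\rangle$ for $v\in V$, and
\eqref{eq:sup} follows by exchanging suprema.
\end{proof}

\section{Sharp bounds for $\C^2$ functions}\label{sec:C2}

We now estimate \eqref{eq:second} under $Q(\delta,R)$ alone, and arrive at
Theorem \ref{thm:C2}. We need a bound on the slope of a level set, and bounds
on the asymmetry of a slice. The first comes from the standard inequality for
convex functions with Lipschitz gradient \cite[Theorem 2.1.5]{Nes04}, which we
rederive because $f$ is only defined on a ball.

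\begin{lem}\label{lem:slope}(Slope of a level set)
Suppose $Q(\delta,R)$ holds. If $z\in B_R$ and $q=\nabla f(z)$, then
$|q_Y|^2\le\kappa|q_V|^2+2(1+\delta)f(z)$.
\end{lem}

\begin{proof}
Let $J_\delta:=J+\delta I$ and
$\psi(x):=\frac12\langle J_\delta x,x\rangle-f(x)$, so that
$0\preceq\nabla^2\psi\preceq2\delta I$. Put $n:=\nabla\psi(z)$ and
$z':=n/(2\delta)$. Then $|z'|\le|z|$, and
\[
\psi(z)+\langle n,z'-z\rangle\le\psi(z')\le\delta|z'|^2 .
\]
That is, $\psi(z)\le\langle n,z\rangle-|n|^2/(4\delta)$. Since
$q=J_\delta z-n$ and
$J_\delta^{-1}\preceq(1+\delta)^{-1}I\preceq(2\delta)^{-1}I$,
\[
\tfrac12\langle J_\delta^{-1}q,q\rangle
\le\tfrac12\langle J_\delta z,z\rangle-\langle n,z\rangle+\frac{|n|^2}{4\delta}
\le f(z).
\]
The left side equals $\frac12\big[|q_Y|^2/(1+\delta)-|q_V|^2/(1-\delta)\big]$.
\end{proof}

The next three results are in the setting of Subsection \ref{sub:one}, at a
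point where $w>0$. Let $\eta:=m-(1-\delta)\in[0,2\delta]$.

\begin{lem}\label{lem:asym}(Asymmetry of a slice)
We have
\begin{enumerate}
\item $\beta^2\le(2\delta\eta-\eta^2)|h|^2\le\delta^2m^2|h|^2/(1-\delta^2)$;
\item $|e|\le\eta$ and $e^2\le8\delta\eta/27$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The functional $(\bar H-H)(\cdot,u)$ has norm at most $\delta$. It takes
the values $\beta$ and $1-m$ at the orthogonal vectors $h$ and $u$. So
$\beta^2\le[\delta^2-(1-m)^2]|h|^2$, and
\[
\delta^2-(1-m)^2=2\delta\eta-\eta^2
=\frac{\delta^2m^2-(m-1+\delta^2)^2}{1-\delta^2}.
\]

(2) The function $c_0:=c-(1-\delta)$ takes values in $[0,2\delta]$ and has
integral $\eta$, and $e=\int_0^1(1-2\tau)c_0(\tau)\,d\tau$. Let
$\alpha:=\eta/(2\delta)$. As $1-2\tau$ is decreasing, the last integral is
largest when $c_0=2\delta\,1_{[0,\alpha]}$ and smallest when
$c_0=2\delta\,1_{[1-\alpha,1]}$. Hence
$|e|\le2\delta\alpha(1-\alpha)=\eta(1-\alpha)$. Finally,
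$e^2\le2\delta\eta\,\alpha(1-\alpha)^2$ and $\alpha(1-\alpha)^2\le4/27$.
\end{proof}

\begin{prop}\label{prop:fixed}(Second derivative at a fixed level)
Let $|h|=1$ and $k=0$, and put
$L:=\kappa+4\kappa(1+\kappa)\max\{l,0\}/w^2$. Then $(w')^2\le4L$, and
\[
1-(\kappa-1)L\le\tfrac18(w^2)''\le\kappa+(\kappa-1)(L-\kappa).
\]
\end{prop}

\begin{proof}
Lemma \ref{lem:slope} at $z_\pm$ and \eqref{eq:first} give
$a_\pm^2w^2\sigma_\pm^2\le\kappa a_\pm^2w^2+2(1+\delta)l$. Since
$2a_\pm\ge1-\delta$ and $2/(1-\delta)=1+\kappa$, we obtain
$\sigma_\pm^2\le L$. Hence $(w')^2\le4L$.

Let $A_\pm:=(1-\delta)/a_\pm\in[2/\kappa,2]$. The pinching condition gives
\[
A_\pm(1-\kappa\sigma_\pm^2)\le\frac{H_\pm(\xi_\pm,\xi_\pm)}{a_\pm}
\le A_\pm(\kappa-\sigma_\pm^2).
\]
We combine this with \eqref{eq:second} and the identity
\[
\tfrac12(w^2)''=ww''+2\sigma_+^2+2\sigma_-^2-(\sigma_+-\sigma_-)^2 .
\]
As $0\le2-A_\pm\le2(\kappa-1)$, the upper bound follows from
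\[
\tfrac12(w^2)''\le\sum_\pm\big[2\kappa+(2-A_\pm)(\sigma_\pm^2-\kappa)\big]
\le4\kappa+4(\kappa-1)(L-\kappa).
\]
For the lower bound, use $\kappa A_\pm\ge2$ and $\sigma_\pm^2\le L$ to get
\begin{align}
\tfrac12(w^2)''&\ge\sum_\pm\big[A_\pm-(\kappa A_\pm-2)L\big]-(\sigma_+-\sigma_-)^2\notag\\
&=4-4(\kappa-1)L+(\kappa L-1)(4-A_+-A_-)-(\sigma_+-\sigma_-)^2.\label{eq:lower}
\end{align}
It remains to compare the last two terms. Let $N:=4(1-\delta)\eta/m^2$. Since
$4a_+a_-=m^2-e^2$ and $e^2\le\eta^2$,
\[
4-A_+-A_-=\frac{4(m\eta-e^2)}{m^2-e^2}\ge N .
\]
Lemma \ref{lem:asym} gives $\beta^2+e^2\le2\delta\eta$. By \eqref{eq:sigma} and
the Cauchy--Schwarz inequality,
\[
(\sigma_+-\sigma_-)^2=\frac{(2\beta+ew')^2}{m^2}
\le\frac{(4+4L)\,2\delta\eta}{m^2}=(\kappa-1)(1+L)N .
\]
So the last two terms of \eqref{eq:lower} add up to at least
\[
\big[\kappa L-1-(\kappa-1)(1+L)\big]N=(L-\kappa)N\ge0 .\qedhere
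\]
\end{proof}

For $l>0$, these bounds deteriorate as $w\to0$. The next inequality does not.

\begin{prop}\label{prop:joint}(An inequality for all levels)
If $\delta\le1/3$, then $ww''+\kappa(w')^2\ge0$ for all $h\in Y$ and $k\in\R$.
\end{prop}

\begin{proof}
By \eqref{eq:sigma}, $a_-\sigma_+-a_+\sigma_-=\beta+ew'$. Lagrange's identity
then gives
\[
m\Big(\frac{\sigma_+^2}{a_+}+\frac{\sigma_-^2}{a_-}\Big)
=(w')^2+\frac{(\beta+ew')^2}{a_+a_-}.
\]
Insert $H_\pm(\xi_\pm,\xi_\pm)\ge(1-\delta)|h|^2-(1+\delta)\sigma_\pm^2$ into
\eqref{eq:second} to obtain
\[
\frac{m}{1+\delta}\big[ww''+\kappa(w')^2\big]
\ge\frac{\eta}{1-\delta}(w')^2+\frac{m^2|h|^2/\kappa-(\beta+ew')^2}{a_+a_-}.
\]
By Lemma \ref{lem:asym}(1),
$m^2|h|^2/\kappa\ge(1-\delta)^2\beta^2/\delta^2\ge4\beta^2$. Also
$(\beta+ew')^2\le4\beta^2+\frac43e^2(w')^2$. So the last fraction is at least
$-4e^2(w')^2/(3a_+a_-)$. By Lemma \ref{lem:asym}(2),
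\[
\frac{4e^2}{3a_+a_-}\le\frac{16}{3(1-\delta)^2}\cdot\frac{8\delta\eta}{27}
\le\frac{64}{81}\cdot\frac{\eta}{1-\delta},
\]
which completes the proof.
\end{proof}

We can now prove the first of our main results.

\begin{thm}\label{thm:C2}(Convexity and Hessian bounds under pinching)
Suppose $V$ is admissible, of any dimension, and $Q(\delta,R)$ holds.
\begin{enumerate}
\item If $1<p\le2$ and $\kappa-1/\kappa\le p-1$, then for each $l\le0$ the
function $g_l^p$ is convex on $\{x:(x,l)\in\Omega(R')\}$.
\item If $2<p\le3$ and $\kappa\le p-1$, then $(x,l)\mapsto g_l(x)^p$ is convex
on $\Omega(R')$.
\item Let $V=\R v$ with $\|v\|=1$. At every $(x,l)\in\Omega(R)$ with
$g_l(x)>0$,
\[
(1+\kappa-\kappa^2-\theta)M_v\preceq D^2(g_l^2)(x)\preceq(\kappa+\theta)M_v,
\quad\theta:=\frac{4\kappa(\kappa^2-1)\max\{l,0\}}{|H(v,v)|\,g_l(x)^2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
A supremum of convex functions is convex. By Proposition \ref{prop:reduce}, it
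is enough to prove (1) and (2) for each $w=w_u$.

(1) Here $L=\kappa$ in Proposition \ref{prop:fixed}. For $|h|=1$ and $k=0$,
\begin{align*}
ww''+(p-1)(w')^2&=\tfrac12(w^2)''-(2-p)(w')^2\\
&\ge4(1+\kappa-\kappa^2)-4\kappa(2-p)=4\kappa(p-1-\kappa+1/\kappa)\ge0 .
\end{align*}
Apply Proposition \ref{prop:test}.

(2) We have $\kappa\le2$, that is, $\delta\le1/3$. Apply Propositions
\ref{prop:joint} and \ref{prop:test}.

(3) Take $u=v/|v|$. Then $w^2=|H(v,v)|\,g_l^2$, and $g_l$ is constant along
$V$. Since $\xi_Y=\xi-\frac{H(v,\xi)}{H(v,v)}v$, formula \eqref{eq:M} reads
$M_v(\xi,\xi)=8|\xi_Y|^2/|H(v,v)|$. Hence
\begin{equation}\label{eq:convert}
D^2(g_l^2)(x)(h,h)=\tfrac18(w^2)''\,M_v(h,h)\quad\text{for }h\in Y,\ |h|=1,\ k=0 .
\end{equation}
The claim is now Proposition \ref{prop:fixed}, because
$\theta=(\kappa-1)(L-\kappa)$.
\end{proof}

If $R=\infty$, the conclusions hold on the whole space. For $p=2$, the
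condition in (1) is $\kappa\le(1+\sqrt5)/2$, or $\delta\le\sqrt5-2$. Taking
$\delta$ small in (1) and (3), with $l\le0$, recovers
\cite[Theorem 4.9]{BP12}.

\begin{example}\label{ex:sharp}(Sharpness of Theorem \ref{thm:C2})
Fix $\delta$ and any nonzero $Y$ and $V$. Given $r,t,\epsilon>0$, choose smooth
functions $\chi_1,\chi_2$ on $[0,\infty)$ such that
\[
\chi_i(0)=\chi_i'(0)=0,\quad0\le\chi_i''\le2\delta,\quad
\chi_i''=\delta\text{ near }0,\quad\int_0^\infty\chi_i''\le\epsilon,
\]
and $\chi_1''(r)=\chi_2''(t)=2\delta$. Let
\[
f(x):=\tfrac{1+\delta}2|x_Y|^2-\tfrac{1-\delta}2|x_V|^2-\chi_1(|x_Y|)-\chi_2(|x_V|).
\]
At radius $s$, the Hessian of $\chi_i(|\cdot|)$ has eigenvalues $\chi_i''(s)$
and $\chi_i'(s)/s$, which lie in $[0,2\delta]$. So $f$ is smooth,
$\nabla^2f(0)=J$, and $Q(\delta,\infty)$ holds.

Take $h\in Y$ and $u\in V$ with $|h|=|u|=1$. The slices of $f$ are
$|\cdot|$-balls. Along $\R h$, the function $g_l$ is therefore a fixed multiple
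of the function $w$ for the restriction of $f$ to $\R h\oplus\R u$. Consider
$y=rh$, $l=f(rh+tu)$ and $k=0$. Then $w=2t$ and
$H_\pm(\xi_\pm,\xi_\pm)=(1-\delta)(1-\kappa\sigma_\pm^2)$. As $\epsilon\to0$,
we have $a_\pm\to(1-\delta)/2$ and $\sigma_\pm\to\sigma:=\kappa r/t$, while $l$
tends to $\frac{1-\delta}2(\kappa r^2-t^2)$ from below. By \eqref{eq:second},
\begin{equation}\label{eq:limit}
ww''+(p-1)(w')^2\to4+4(p-1-\kappa)\sigma^2 .
\end{equation}
\begin{enumerate}
\item If $\kappa-1/\kappa>p-1$, take $t=\sqrt\kappa\,r$. Then $l<0$ and
$\sigma^2=\kappa$, and the limit is negative. So $g_l^p$ is not convex for
small $\epsilon$.
\item If $\kappa>p-1$, take $t/r$ small. The limit is again negative, and
convexity fails even at a fixed level.
\item If $t\le\sqrt\kappa\,r$, then $L\to\sigma^2$. By \eqref{eq:limit} with
$p=2$, the lower bound in Theorem \ref{thm:C2}(3) is attained in the limit,
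for every limiting value $\theta\ge0$. If we instead require
$\chi_1''(r)=\chi_2''(t)=0$ and take $t=\sqrt\kappa\,r$, then
$\frac18(w^2)''\to\kappa$. So the upper bound is sharp for $l\le0$.
\end{enumerate}
Only the ratio $t/r$ matters, so these failures can be placed arbitrarily close
to $(x,l)=(0,0)$.
\end{example}

\begin{cor}\label{cor:local}(Optimal exponents)
Let $f$ be $\C^2$ near $0$, and let $V$ be admissible.
\begin{enumerate}
\item For each $p>1$, there is a $\gamma>0$ such that $g_l^p$ is convex on
$\{|x_Y|<\gamma\}$ for all $l\in(-\gamma,0]$.
\item For each $p>2$, there is a $\gamma>0$ such that $(x,l)\mapsto g_l(x)^p$
is convex on $\{|x_Y|<\gamma,\ |l|<\gamma\}$.
\end{enumerate}
In general, (1) is false for $p=1$ and (2) is false for $p=2$.
\end{cor}

\begin{proof}
A power at least one of a nonnegative convex function is convex. So we may
assume $p\le2$ in (1) and $p\le3$ in (2). Choose $\delta$ so small that the
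relevant condition on $\kappa$ in Theorem \ref{thm:C2} holds, and then choose
$R$ with $Q(\delta,R)$. The last assertion is proved in Example \ref{ex:rate}
and Theorem \ref{thm:rough} below.
\end{proof}

\begin{rem}(Raising the level without overshooting)
Joint convexity gives a safe update of $l$. In Theorem \ref{thm:C2}(2), suppose
$\{|x_Y|\le r\}\times[-\gamma,0]\subset\Omega(R')$. The function
$\Gamma(l):=\inf_{|x_Y|\le r}g_l(x)^p$ is convex on $[-\gamma,0]$. By
\eqref{eq:taylor}, $\Gamma(0)=0$ and $\Gamma(l)>0$ for $l<0$. So for
$-\gamma\le l_0<l_1<0$, the secant of $\Gamma$ through $l_0$ and $l_1$ vanishes
at a point of $(l_1,0]$. This point is a better lower bound on the critical
level.
\end{rem}

\section{The square above the critical level}\label{sec:above}

The exponent $p=2$ with $l>0$ is the borderline case of Corollary
\ref{cor:local}. Slices now shrink to points other than the saddle point, and
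$w'$ is unbounded near those points. We show that only one term of $(w^2)''$
can be unbounded. Its coefficient is the error of the trapezoidal rule for $c$,
\[
T:=\tfrac12\big[c(0)+c(1)\big]-\int_0^1c(\tau)\,d\tau .
\]

\begin{lem}\label{lem:expand}(Expansion of the second derivative)
In the setting of Subsection \ref{sub:one}, let $R\le1$, $|h|=1$, $k=0$ and
$w>0$, and suppose $D^2f$ is Lipschitz on $B_R$. Put
$z_0:=\frac12(z_++z_-)$, $\rho:=|y|+|l|$ and $\xi:=h+(\beta/m)u$. Then $w^2$,
$|z_0|$ and $ww'$ are $O(\rho)$, and
\begin{gather}
Df(z_0)u=O(w^2),\qquad ww'=\frac4mDf(z_0)h+O(w^2),\label{eq:mid}\\
\tfrac12(w^2)''=\frac2m(H_++H_-)(\xi,\xi)-\frac Tm(w')^2+O(\rho).\label{eq:expand}
\end{gather}
The constants depend only on $\delta$ and the Lipschitz constant of $D^2f$.
\end{lem}

\begin{proof}
Since $R\le1$, both $w$ and $\rho$ are $O(1)$, and \eqref{eq:contain} gives
$w^2=O(\rho)$. The Lipschitz condition gives $H_\pm-\bar H=O(w)$ and $e=O(w)$.
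Let $N_\pm$ be any numbers with $N_\pm=O(1)$ and $N_+-N_-=O(w)$. Since
$m^2-e^2\ge(1-\delta)^2$,
\begin{equation}\label{eq:avg}
\frac{N_+}{a_+}+\frac{N_-}{a_-}=\frac{2m(N_++N_-)+2e(N_+-N_-)}{m^2-e^2}
=\frac2m(N_++N_-)+O(w^2).
\end{equation}

We have $Df(z_+)+Df(z_-)=2Df(z_0)+O(w^2)$. By \eqref{eq:first}, the left side
takes the value $ew$ at $u$, which proves the first estimate in \eqref{eq:mid}.
The second follows from \eqref{eq:first} and \eqref{eq:avg} with
$N_\pm=Df(z_\pm)h$. Write $z_0=y+t_0u$. From $|Df(z_0)u+t_0|\le\delta|z_0|$ we
get $(1-\delta)|t_0|\le\delta|y|+O(w^2)$. Hence $|z_0|=O(\rho)$, and then
$ww'=O(\rho)$ by \eqref{eq:mid}.

By \eqref{eq:sigma}, $\xi_\pm=\xi\pm(a_\mp/m)w'u$. Substitute this into
\eqref{eq:second}. Since $\bar H(\xi,u)=0$, we have $H_\pm(\xi,u)=O(w)$, so the
cross terms are $O(w|w'|)=O(\rho)$. Thus
\[
\tfrac12(w^2)''=\sum_\pm\frac{H_\pm(\xi,\xi)}{a_\pm}
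+\Big[1-\frac1{m^2}\Big(\frac{c(1)a_-^2}{a_+}+\frac{c(0)a_+^2}{a_-}\Big)\Big](w')^2+O(\rho).
\]
By \eqref{eq:avg}, the first sum is $\frac2m(H_++H_-)(\xi,\xi)+O(w^2)$. Next
take $N_+=c(1)a_-^2$ and $N_-=c(0)a_+^2$. Then
\begin{align*}
N_++N_-&=\tfrac14\big[c(1)+c(0)\big](m^2+e^2)+\tfrac12me\big[c(1)-c(0)\big]\\
&=\tfrac12m^2(m+T)+O(w^2).
\end{align*}
By \eqref{eq:avg}, the coefficient of $(w')^2$ is $-T/m+O(w^2)$. As
$(ww')^2=O(\rho)$, we obtain \eqref{eq:expand}.
\end{proof}

\begin{thm}\label{thm:C31}(Convexity on both sides of the critical level)
Suppose $f$ is $\C^3$ with Lipschitz third derivative near $0$, and $V$ is
admissible, of any dimension. There are $\gamma,C>0$ such that the following
hold whenever $|l|<\gamma$.
\begin{enumerate}
\item The function $g_l^2$ is convex on $\{|x_Y|<\gamma\}$.
\item If $V=\R v$ with $\|v\|=1$, then
$\|D^2(g_l^2)(x)-M_v\|\le C(|x_Y|+|l|)$ for all $x$ with $|x_Y|<\gamma$ and
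$g_l(x)>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $R\le1$ such that $Q(1/3,R)$ holds and $D^3f$ is bounded and Lipschitz
on $B_R$. First let $V=\R u$. When $D^2f$ is expanded about $z_0$, the linear
term cancels in symmetric averages over the slice. So both
$\frac12(H_++H_-)$ and $\bar H$ equal $D^2f(z_0)+O(w^2)$. Evaluating their
difference at $(u,u)$ gives $T=O(w^2)$, and hence
$T(w')^2=O(\rho^2)=O(\rho)$.

By Lemma \ref{lem:expand}, both averages also equal $H+O(\rho)$. Therefore
$m=1+O(\rho)$, $\beta=O(\rho)$ and $\xi=h+O(\rho)$, and \eqref{eq:expand}
becomes
\begin{equation}\label{eq:rate}
(w^2)''=8+O(\rho).
\end{equation}
With \eqref{eq:convert}, this proves (2).

For general $V$, Proposition \ref{prop:reduce}(1) and (2) show that
\eqref{eq:rate} holds for every $w_u$, with a constant independent of $u$. So
for small $\gamma$, all the functions $w_u(\cdot,l)^2$ are convex on
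$\{|x_Y|<\gamma\}$, by Proposition \ref{prop:test}. Now (1) follows from
\eqref{eq:sup}.
\end{proof}

\begin{example}\label{ex:rate}(The rate, and the exponent one)
On $\R^2$, let $v=(0,1)$ and
$f(x)=\frac12x_1^2-\frac12x_2^2/(1+x_1+x_1^2)$. Near $(x,l)=(0,0)$ and where
$g_l>0$,
\[
g_l(x)^2=4(x_1^2-2l)(1+x_1+x_1^2),\qquad
\partial_1^2(g_l^2)=8+24x_1+48x_1^2-16l .
\]
So the bound in Theorem \ref{thm:C31}(2) has the right order in both $x$ and
$l$. For small $x_1<0$, we have $g_0(x)=-2x_1(1+x_1+x_1^2)^{1/2}$, whose second
derivative tends to $-2$ as $x_1\uparrow0$. So $g_0$ is not convex near $0$,
although $f$ is analytic. A failure of this kind was already noted in
\cite[Example 2.6]{BP12}.
\end{example}

We finally show that the Lipschitz condition in Theorem \ref{thm:C31} cannot be
relaxed. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and
nondecreasing, with
\begin{equation}\label{eq:omega}
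\omega(0)=0,\qquad\lim_{r\downarrow0}\omega(r)/r=\infty .
\end{equation}
To treat all directions $v$ at once, we need a function that is rough at every
point. We use a lacunary series of Weierstrass type.

\begin{lem}\label{lem:rough}(Large trapezoidal errors)
There is a $\psi\in\C^3(\R)$ with $\psi(0)=\psi'(0)=\psi''(0)=0$ such that
$\psi'''$ is bounded, $|\psi'''(t)-\psi'''(t')|\le6\omega(|t-t'|)$, and
\[
E(b,r):=\frac{\psi''(b+r)+\psi''(b-r)}2-\frac1{2r}\int_{b-r}^{b+r}\psi''
\]
satisfies, for every $b\in\R$,
\[
\limsup_{r\downarrow0}E(b,r)/r^2=\infty,\qquad
\liminf_{r\downarrow0}E(b,r)/r^2=-\infty .
\]
\end{lem}

\begin{proof}
For $j\ge1$, choose $K_j\ge j(1+\sum_{i<j}K_i)$. By \eqref{eq:omega}, we can
successively choose $N_j\ge j$ so large that $\epsilon_j:=K_j/N_j^2$ satisfies
\[
\epsilon_jN_j\le2^{-j}\omega(1/N_j),\qquad\epsilon_{j+1}\le\epsilon_j/(2j).
\]
In particular $\sum_{i>j}\epsilon_i\le\epsilon_j/j$. Define $\psi$ by
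$\psi(0)=\psi'(0)=0$ and
\[
\psi''(t):=\sum_{j\ge1}\epsilon_j\big[\cos(N_jt)+\cos(2N_jt)-2\big].
\]
The differentiated series converges uniformly. Over a distance $r$, its $j$th
term varies by at most $6\epsilon_jN_j\min\{1,N_jr\}\le6\cdot2^{-j}\omega(r)$,
since $\omega$ is concave and nondecreasing. This proves the claims about
$\psi'''$.

Let $F(\alpha):=\cos\alpha-\alpha^{-1}\sin\alpha$, so that
$|F(\alpha)|\le\min\{2,\alpha^2\}$. Then
$E(b,r)=\sum_j\epsilon_jF_j(N_jr)$, where
\[
F_j(\alpha):=p_jF(\alpha)+q_jF(2\alpha),\qquad p_j:=\cos(N_jb),\quad q_j:=\cos(2N_jb).
\]
Since $q_j=2p_j^2-1$, we have $\max\{|p_j|,|q_j|\}\ge1/2$. The weights
$1\pm\cos\alpha$ and $1\pm\cos2\alpha$ are nonnegative and have mean one on
$[4\pi,6\pi]$. The corresponding weighted means of
$p_j\cos\alpha+q_j\cos2\alpha$ are $\pm p_j/2$ and $\pm q_j/2$. So on this
interval, that function takes a value at least $1/4$ and a value at most
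$-1/4$. It differs there from $F_j$ by at most $3/(8\pi)<1/8$. Hence there are
$\alpha_j^\pm\in[4\pi,6\pi]$ with $\pm F_j(\alpha_j^\pm)\ge1/8$.

Take $r=\alpha_j^\pm/N_j$. In absolute value, the terms of $E(b,r)$ with $i<j$
contribute at most $5r^2\sum_{i<j}K_i\le180\pi^2\epsilon_j/j$, and those with
$i>j$ contribute at most $4\epsilon_j/j$. For large $j$, therefore,
\[
\pm\frac{E(b,r)}{r^2}\ge\frac{\epsilon_j}{16r^2}\ge\frac{K_j}{16(6\pi)^2},
\]
and the right side tends to infinity.
\end{proof}

\begin{thm}\label{thm:rough}(Failure below $\C^{3,1}$)
For every $\omega$ as in \eqref{eq:omega}, there is an $f\in\C^3(\R^2)$ with a
nondegenerate saddle point at $0$, with $f(0)=0$, and with $D^3f$ having
modulus of continuity $6\omega$, such that the following holds. For every $v$
with $H(v,v)<0$, every convex neighborhood $U$ of $0$, and all sufficiently
small $l>0$, the Hessian of $g_l^2$ is unbounded both above and below on
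$U\cap\{g_l>0\}$. In particular, $g_l^2$ is not convex on $U$.
\end{thm}

\begin{proof}
Let $f(x):=\frac12(x_1^2-x_2^2)+\psi(x_2)$, with $\psi$ from Lemma
\ref{lem:rough}. Given $v$, choose $u=(u_1,u_2)\in\R v$ and $h\in Y$ with
$|u|=|h|=1$. Since $u_2^2-u_1^2=1$, we may take $u_2>0$. Choose $R\le1$ such
that $Q(1/3,R)$ holds. As $D^2f$ is Lipschitz, Lemma \ref{lem:expand} applies.

Fix any $l>0$ so small that $sh\in U$ and $(sh,l)\in\Omega(R)$ for
$0\le s\le2\sqrt l$, and write $w(s):=w(sh,l)$. The constants below may depend
on $l$ and $v$. By \eqref{eq:contain}, $w(0)=0$. By \eqref{eq:taylor},
$f(2\sqrt l\,h)\ge4l/3$, so $w(2\sqrt l)>0$. Let $s_*$ be the largest zero of
$w$ in $[0,2\sqrt l]$, and let $s\downarrow s_*$. Then $w(s)\to0$.

We first locate the midpoints $z_0(s)=sh+t_0(s)u$. They stay in a compact
subset of $B_R$. Each cluster point $z_*$ lies on $s_*h+\R u$ and satisfies
$f(z_*)=l$ and, by \eqref{eq:mid}, $Df(z_*)u=0$. By strong concavity there is
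only one such point $z_*=s_*h+t_*u$, so $z_0(s)\to z_*$. As $l>0$, we have
$z_*\ne0$ and $|\nabla f(z_*)|\ge\frac23|z_*|>0$. Hence $Df(z_*)h\ne0$, and
\eqref{eq:mid} shows that $ww'$ has a finite nonzero limit. Since
$(w^2)'=2ww'$, it follows that $s-s_*=O(w^2)$. Moreover,
\[
\big|Df(z_0)u-Df(z_*)u+(t_0-t_*)\big|\le\tfrac13|z_0-z_*|
\le\tfrac13\big(s-s_*+|t_0-t_*|\big).
\]
With \eqref{eq:mid}, this gives $|z_0-z_*|=O(w^2)$.

Let $b$ and $b_*$ be the $x_2$-coordinates of $z_0$ and $z_*$, and let
$r:=u_2w/2$. Since $-D^2f(x)(u,u)=1-u_2^2\psi''(x_2)$ and $\psi''$ is
Lipschitz,
\[
T=-u_2^2E(b,r)=-u_2^2E(b_*,r)+O(w^2).
\]
Formula \eqref{eq:expand} now yields
\[
\tfrac12(w^2)''=\frac{u_2^4(ww')^2}{4m}\cdot\frac{E(b_*,r)}{r^2}+O(1).
\]
The first factor on the right has a positive limit. By continuity, $r$ takes
all sufficiently small positive values in any right neighborhood of $s_*$.
Lemma \ref{lem:rough} shows that $(w^2)''$ is unbounded above and below. Since
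$g_l$ is a constant multiple of $w$, we are done.
\end{proof}

Taking $\omega(r)=r\log(1/r)$ for small $r$ gives one counterexample that is
$\C^{3,\alpha}$ for every $\alpha<1$.

\section{Conclusion}

The question in \cite[Remark 4.10]{BP12} has a positive answer for
$\C^{3,1}$ functions, and a negative answer under every weaker modulus of
continuity of the third derivative. For a function that is only $\C^2$, any
power above two restores convexity at all nearby levels, and any power above
one suffices up to the critical level. None of the convexity results depends on
the Morse index.

Two matters are not settled here. Theorem \ref{thm:C2} and Example
\ref{ex:sharp} give the exact pinching thresholds for $p\le2$ up to the
critical level and for $p\le3$ at all levels, but not for larger $p$. Also, our
results concern the subproblem of minimizing the parallel distance. They do not
prove convergence of the global algorithm in \cite{BP12}.

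\begin{thebibliography}{Pang10}

\bibitem[Ama79]{Ama79} H. Amann, \emph{Saddle points and multiple solutions of
differential equations}, Math. Z. 169 (1979), 127--166.

\bibitem[AR73]{AR73} A. Ambrosetti and P. H. Rabinowitz, \emph{Dual variational
methods in critical point theory and applications}, J. Funct. Anal. 14 (1973),
349--381.

\bibitem[BP12]{BP12} J. T. Brereton and C. H. J. Pang, \emph{Some principles
for mountain pass algorithms, and the parallel distance}, arXiv:1211.4421
(2012).

\bibitem[CL79]{CL79} A. Castro and A. C. Lazer, \emph{Critical point theory and
the number of solutions of a nonlinear Dirichlet problem}, Ann. Mat. Pura Appl.
120 (1979), 113--137.

\bibitem[GG73]{GG73} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and
Their Singularities}, Springer, 1973.

\bibitem[LP11]{LP11} A. S. Lewis and C. H. J. Pang, \emph{Level set methods for
finding critical points of mountain pass type}, Nonlinear Anal. 74 (2011),
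4058--4082.

\bibitem[MF01]{MF01} R. A. Miron and K. A. Fichthorn, \emph{The step and slide
method for finding saddle points on multidimensional potential surfaces},
J. Chem. Phys. 115 (2001), 8742--8747.

\bibitem[Nes04]{Nes04} Yu. Nesterov, \emph{Introductory Lectures on Convex
Optimization}, Kluwer, 2004.

\bibitem[Pang10]{Pang10} C. H. J. Pang, \emph{Level set methods for finding
saddle points of general Morse index}, arXiv:1001.0925 (2010).

\bibitem[Whi43]{Whi43} H. Whitney, \emph{Differentiable even functions}, Duke
Math. J. 10 (1943), 159--160.

\end{thebibliography}

\end{document}
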